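# A Random Start Suffices on the Grassmann Manifold: Perturbed PCA and Matrix Completion without a Low-Rank Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian gradient methods such as R-SPIDER are used to fit a rank-$k$ model to a partially observed matrix that need not have low rank. Their general theory promises only an approximately stationary point. We prove that from a random start they find a near-best fit to the whole matrix.

Let $A\in[-1,1]^{d\times n}$ be arbitrary. Suppose its entries are observed independently at a uniform rate, with at least $\mathrm{poly}(k,1/\epsilon,\log nd)$ expected observations in each row and column. With a small constant step and large enough batches, Riemannian gradient descent, R-SGD and R-SPIDER match the best rank-$k$ approximation of $A$ up to an additive mean squared error $\epsilon$. They do so with high probability in $\mathrm{poly}(k,1/\epsilon,\log nd)$ iterations, without a regularizer, injected noise or sample splitting. Given an eigengap, R-SPIDER with full snapshots then converges linearly.

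The main tool is a stability theorem for $k$-PCA with a covariance of trace at most one, in dimension $d\ge\mathrm{poly}(k/\epsilon)$. Fast convergence from a random start survives every perturbation whose size and Lipschitz constant are below a threshold $\mathrm{poly}(\epsilon/k)$, which does not depend on $d$. All of our polynomials have large degree.

## 1 Introduction

We study the following finite-sum problem on the Grassmann manifold:

$$
\min_{U\in \mathrm{Gr}(k,d)} f(U)=\frac1n\sum_{i=1}^n f_i(U),\qquad f_i(U)=\frac12\min_{w\in\mathbb R^k}(a_i-Uw)^\top D_i(a_i-Uw). \tag{1}
$$

Here $\sqrt d\,a_i$ is column $i$ of a matrix $A\in[-1,1]^{d\times n}$, each entry of which is observed with probability $p$. The diagonal matrix $D_i$ equals $1/p$ on the observed entries of column $i$ and $0$ elsewhere. For $p=1$ this is $k$-PCA, and for $p<1$ it is low-rank matrix completion.

These are the two problems on which Zhou, Yuan and Feng [1] test R-SPIDER, a variance-reduced method proposed concurrently in [2] and closely related to R-SRG [3]. They prove approximate stationarity for smooth objectives and linear convergence for gradient dominated ones. Neither theorem explains why the method finds a good subspace for (1). When $p<1$, the function $f_i$ can be discontinuous where $U^\top D_iU$ is singular. Also, a non-constant smooth function on a compact manifold is never gradient dominated, since its maximizer is stationary.

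Results specific to matrix completion go further, but they typically assume that $A$ has low rank, possibly up to small noise. Many start from a spectral estimate or a refinement of one [4, 5, 6]. Others treat Euclidean factorizations of a low-rank positive semidefinite matrix, started very close to zero [7, 8]. Streaming Grassmannian methods for data lying in a $k$-dimensional subspace are studied in [9], and the survey [10] asks for global guarantees with missing data.

The face images and movie ratings used in [1] are not of rank $k$, and their spectra need not drop after index $k$. For arbitrary positive semidefinite matrices, Chen and Li [11] bound the error of every local minimum of a regularized objective. That result does not say how long an unmodified method needs to reach one.

The obstacle is the passage through saddle points. The $k$-PCA objective of a full-rank matrix has at least $\binom dk$ stationary points. Randomly started gradient descent avoids strict saddles in the limit [12], but it can need exponential time [13], because one saddle can press the iterates onto the stable manifold of the next. The usual remedy is to inject noise [14, 15]. One may instead view (1) as PCA with errors. However, the noisy power method [16] tolerates errors only of order $d^{-1/2}$ along the leading directions, and sparse sampling gives much weaker error bounds.

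In this paper we show that small Lipschitz perturbations of PCA cannot produce this slowdown. We then show that first-order methods for (1) behave as such perturbations. Table 1 compares the settings.

**Table 1.** Guarantees for non-convex matrix completion.

| | Matrix | Start | Conclusion |
|---|---|---|---|
| [4, 5, 6] | low rank, incoherent | computed from the data | recovery |
| [7, 8] | low rank, incoherent, PSD | close to zero | recovery |
| [11] | any PSD | not analyzed | local minima of a regularized loss are accurate |
| this work | any with bounded entries | uniformly random | additively near-best rank-$k$ fit |

**Perturbed PCA (Theorem 1).** For a covariance of trace at most one and $d\ge\mathrm{poly}(k/\epsilon)$, we allow perturbations of size and Lipschitz constant $\mathrm{poly}(\epsilon/k)$. They may be nonlinear, vary with time and depend on all past iterates. No eigengap is needed.

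**Arbitrary bounded matrices (Theorem 2).** Under uniform sampling, $(n+d)\,\mathrm{poly}(k,1/\epsilon,\log nd)$ observations suffice for additive error $\epsilon$. To our knowledge, this is the first finite-time global guarantee for unregularized, randomly started gradient methods for matrix completion with no assumption on the spectrum.

**Linear convergence (Theorem 3).** Given an eigengap, R-SPIDER with full snapshots converges linearly to a strict local minimizer of (1) with the same accuracy.

These results concern the behavior of the algorithms. A truncated SVD of the rescaled observations already achieves such an additive error from fewer samples [17]. For exactly low-rank matrices, the sample bounds of [6] are far smaller than ours.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. For a matrix with rows $M_1,\dots,M_d$, put $\|M\|_{\rm row}=\sqrt d\max_j\|M_j\|$. Then $\|M\|\le\|M\|_{\rm row}$ and $\|MM'\|_{\rm row}\le\|M\|_{\rm row}\|M'\|_2$. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants. Matrix error terms are measured in Frobenius norm unless stated otherwise.

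A subspace is represented by a point of $\mathrm{St}=\{U\in\mathbb R^{d\times k}:U^\top U=I\}$, and a tangent vector at $U$ by a matrix $Z$ with $U^\top Z=0$. Define the rotation

$$R(U,Z)=\exp(ZU^\top-UZ^\top).$$

The exponential map is $\mathrm{Exp}_U(Z)=R(U,Z)U$, and parallel transport along this geodesic is multiplication by $R(U,Z)$ [18].

For $\eta\le1$ and $\|Z\|\le2$, write $R=R(U,\eta Z)$ and $RU=U+\eta Z+\eta^2\Upsilon$. With primes denoting a second such pair $(U',Z')$, the exponential series gives

$$
\begin{aligned}
&\|\Upsilon\|\le C,\qquad \|R-I\|\le C\eta\|Z\|,\\
&\eta^{-1}\|R-R'\|+\|\Upsilon-\Upsilon'\|\le C(\|U-U'\|+\|Z-Z'\|),\\
&\eta^{-1}\|R-I\|_{\rm row}+\|\Upsilon\|_{\rm row}\le C(\|U\|_{\rm row}+\|Z\|_{\rm row}).
\end{aligned}\tag{2}
$$

Let $\Sigma\succeq0$ be a $d\times d$ matrix with $\operatorname{tr}\Sigma\le1$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Its PCA vector field and its suboptimality are

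$$P(U)=(I-UU^\top)\Sigma U,\qquad \Delta(U)=\sum_{j\le k}\lambda_j-\operatorname{tr}(U^\top\Sigma U)\in[0,1].$$

On $\mathrm{St}$ we have $\|P\|\le1$, and $P$ is $4$-Lipschitz. For problem (1) we take $\Sigma=\frac1n\sum_ia_ia_i^\top$, which also satisfies $\|\Sigma\|_{\rm row}\le1$.

**Definition 1 (Regular family).** Fix a step $\eta$. The residuals of a sequence $(U_t)$ in $\mathrm{St}$ are the matrices $N_t$ defined by

$$U_{t+1}=U_t+\eta\,(P(U_t)+N_t).$$

A set $\mathcal F$ of sequences of a common length, finite or infinite, is *$\delta$-regular* if any two members satisfy, for all $t$,

$$\|N_t\|\le\delta,\qquad \|N_t-N_t'\|\le\delta\, m_t,\qquad\text{where } m_t=\max_{s\le t}\|U_s-U_s'\|.$$

**Assumption 1 (Data).** The matrix $A\in[-1,1]^{d\times n}$ is fixed. The indicators $\Omega_{ji}$ of the observed entries are independent Bernoulli$(p)$ variables.

As in [1], one call to the incremental first-order oracle (IFO) returns $f_i(U)$ and $\nabla f_i(U)$. When $U^\top D_iU$ is invertible,

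$$w_i(U)=(U^\top D_iU)^{-1}U^\top D_ia_i,\qquad \nabla f_i(U)=-D_i(a_i-Uw_i)w_i^\top .$$

We use three standard facts.

* **Matrix Bernstein [19].** Let $M_l$ be independent centered $d_1\times d_2$ matrices with $\|M_l\|_2\le L$. Suppose $\sum_l\mathbb EM_lM_l^\top$ and $\sum_l\mathbb EM_l^\top M_l$ have spectral norm at most $v$. Then $\Pr(\|\sum_lM_l\|_2\ge x)\le(d_1+d_2)\exp\big(-\frac{x^2/2}{v+Lx/3}\big)$.
* **Gaussian matrices [20].** For $d_1\ge d_2$, the singular values of a standard Gaussian $d_1\times d_2$ matrix all lie within $\sqrt{d_2}+x$ of $\sqrt{d_1}$, except with probability $2e^{-x^2/2}$.
* **Nets.** For $s\le1$, the unit ball of a $\nu$-dimensional normed space has an $s$-net of size at most $(3/s)^\nu$.

## 3 Riemannian SPIDER from a Random Start

### 3.1 Algorithm

A *batch* $S$ is either the full index set or a list of at least $b$ independent uniform indices. We write $f_S$ for the average of the $f_i$ over $S$. Batch sizes are fixed in advance. The batches, the starting point and the mask $\Omega$ are independent.

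> **Algorithm 1.** Input: rank $k$, step $\eta$, epoch length $q$.
>
> Draw $U_0$ uniformly from $\mathrm{St}$. For $t=0,1,\dots$:
>
> 1. Draw a batch $S_t$.
> 2. If $q$ divides $t$, set $v_t=\nabla f_{S_t}(U_t)$. Otherwise set $v_t=\nabla f_{S_t}(U_t)-R_{t-1}\big(\nabla f_{S_t}(U_{t-1})-v_{t-1}\big)$.
> 3. Set $R_t=R(U_t,-\eta v_t)$ and $U_{t+1}=R_tU_t$.

This is R-SPIDER with step length proportional to $\|v_t\|$, the rule that [1] uses for gradient dominated functions. With this rule the recursion agrees with that of R-SRG [3]. Taking $q=1$ gives mini-batch R-SGD, and taking all batches full gives Riemannian gradient descent (R-GD). The same observed entries are reused throughout.

### 3.2 Computational complexity analysis

**Perturbed PCA.** We begin with the result on which the others rest.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\Sigma\succeq0$ have $\operatorname{tr}\Sigma\le1$, let $\epsilon\in(0,1]$, and put $\vartheta=c_0\epsilon/k$. Suppose that*

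$$\eta,\delta\le\vartheta^{22},\qquad d\ge\vartheta^{-10},\qquad \ell\ge\log(d/\eta),\qquad T_0=\lceil\vartheta^{-44}\ell/\eta\rceil .$$

*Let $\mathcal F$ be a fixed $\delta$-regular family, and let $U_0$ be uniform on $\mathrm{St}$. With probability at least $1-e^{-\ell}-e^{-cd}$, any member of $\mathcal F$ that starts at $U_0$ satisfies $\Delta(U_t)\le\epsilon$ at all of its times $t\ge2T_0$.*

*Proof.* See Appendix A. ∎

The Lipschitz condition cannot be dropped. For $k=1$ and $\Sigma$ of rank one, a random start has $\|P(U_0)\|$ of order at most $d^{-1/2}$. The tiny residual $N_t=-P(U_t)$ then stops all motion.

The proof has three steps.

1. A trajectory is almost at rest most of the time, so all trajectories fit into few narrow tubes.
2. Along a tube that ends near a suboptimal stationary point, the linearized equation, with one extra terminal condition, has a well-conditioned right inverse. The reason is that its adjoint embeds into an equation with constant coefficients, whichever saddles the tube visits.
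3. The starting points that follow such a tube therefore lie exponentially close to a set of codimension one.

Several ingredients have precedents. Weighing the number of tubes against their volume goes back to Bowen and Ruelle [21]. Expressing transversality as surjectivity of a linearized operator is standard in Morse theory [22]. It is classical that the PCA flow is induced by a linear flow [23]. Jin et al. [14] compare two trajectories to show that the trapped region near a single saddle is thin. Our contribution is a polynomial bound that holds through any sequence of saddles without fresh noise.

**Corollary 1.** *Take $\Sigma,\epsilon,d,\ell,T_0$ as in Theorem 1, with $\eta\le\vartheta^{23}$. Let $h$ be a function on $\mathrm{Gr}(k,d)$ whose gradient, as a map on $\mathrm{St}$, has norm and Lipschitz constant at most $\vartheta^{23}$. Run R-GD on $-\frac12\operatorname{tr}(U^\top\Sigma U)+h(U)$ from a uniform start. With probability at least $1-e^{-\ell}-e^{-cd}$, every iterate with $t\ge2T_0$ has value within $\epsilon$ of the global minimum.*

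*Proof.* By (2), the runs form a $C\vartheta^{23}$-regular family, so Theorem 1 applies. The manifold has diameter at most $\pi\sqrt k/2$, so $h$ varies by less than $\epsilon/2$. ∎

**Matrix completion.** From now on, $c_1>0$ is a small absolute constant, $\epsilon\in(0,1]$, and

$$\eta\le\Big(\frac{c_1\epsilon}{k\log(nd)}\Big)^{50},\qquad T=\lceil\eta^{-2}\rceil,\qquad p\cdot\min(d,n,b)\ge\eta^{-40}. \tag{3}$$

The gradient of (1) is close to that of PCA only at subspaces that are well sampled by every column. We measure this by

$$\Gamma_i(U)=[U,a_i]^\top(D_i-I)[U,a_i].$$

The iterates stay in this region without any regularizer.

**Lemma 1.** *Under Assumption 1 and (3), with probability at least $1-2e^{-1/\eta}$, the iterates $U_0,\dots,U_{2T}$ of Algorithm 1 are well defined and satisfy $\|U_t\|_{\rm row}\le\eta^{-2}/2$ and $\max_i\|\Gamma_i(U_t)\|_2\le\eta^{12}/2$.*

*Proof.* We adapt the leave-one-out method [5]. Near a saddle, changing one column can change the whole run. We show that the run is nevertheless almost determined by a few of its coordinates, and take a union bound over those. See Appendix B.3. ∎

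**Theorem 2.** *Suppose Assumption 1 and (3) hold, and let $q\ge1$ be arbitrary. Let $\widehat A$ have columns $\sqrt d\,U_Tw_i(U_T)$. With probability at least $1-(nd)^{-10}$,*

$$\frac1{nd}\|A-\widehat A\|^2\le\min_{\operatorname{rank}M\le k}\frac1{nd}\|A-M\|^2+\epsilon .$$

*Proof.* The runs described by Lemma 1 form a regular family. See Appendix B.4. ∎

**Corollary 2.** *Take $\eta$ as large and all batches as small as (3) allows. Then computing $U_T$ costs $p^{-1}\mathrm{poly}(k,1/\epsilon,\log nd)$ IFO calls. At the smallest admissible $p$, the expected number of observations is $(n+d)\,\mathrm{poly}(k,1/\epsilon,\log nd)$.*

*Proof.* There are at most $2Tb$ calls, with $b=\lceil\eta^{-40}/p\rceil$. The smallest $p$ gives $pnd=\eta^{-40}\max(n,d)$. ∎

The factor $1/p$ is natural: $1/(2p)$ columns leave at least half of the rows unseen in expectation.

### 3.3 On matrices with an eigengap

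If $A$ has rank greater than $k$, the component gradients need not vanish at a minimizer. Variance reduction still gives a linear rate.

**Theorem 3.** *Suppose $\gamma=\lambda_k-\lambda_{k+1}>0$, and that Assumption 1 and (3) hold with $\epsilon\le\gamma^2/4$. Let $q\le1/\eta$, and use the full batch whenever $q$ divides $t$. With probability at least $1-(nd)^{-10}$, there is a strict local minimizer $\widehat U$ of $f$ on $\mathrm{Gr}(k,d)$, with $\Delta(\widehat U)\le\epsilon$, such that*

$$\|\nabla f(U_t)\|\le4e^{-\eta\gamma(t-T)/16},\qquad \|U_t-\widehat U\|\le\frac{64}{\gamma}e^{-\eta\gamma(t-T)/16}$$

*for $T\le t\le e^{1/\eta}$. For R-GD these bounds hold for all $t\ge T$. If $A$ has rank $k$, then $\widehat U$ spans its column space.*

*Proof.* See Appendix C. ∎

## 4 Conclusions

In high dimension and at bounded trace, fast convergence of PCA from a random start is stable under small Lipschitz perturbations. As a consequence, R-GD, R-SGD and R-SPIDER find an additively near-best rank-$k$ fit to any bounded matrix from nearly linearly many uniform observations.

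We have not optimized the exponents, and they are too large to guide practice. We do not claim that $\widehat U$ minimizes the empirical loss (1) globally. Single-column batches and the fully normalized step of [1] are not covered.

---

# Supplementary File

Appendix A proves Theorem 1. Appendix B proves Lemma 1 and Theorem 2. Appendix C proves Theorem 3.

## A Proof of Theorem 1

### A.1 Parameters and coordinates

None of the constants $C$ below depends on $c_0$, so we may assume that $C\vartheta$ is as small as we wish.

We first choose a rate $\theta\in[\vartheta,2\vartheta]$ such that

$$|\lambda_i-\lambda_j-\theta|\ge\theta^5\quad\text{for all } i,j. \tag{4}$$

To see that one exists, put $g=(2\vartheta)^5$. At most $g^{-1/2}$ eigenvalues exceed $\sqrt g$, so the $g$-neighborhood of the spectrum has measure at most $5\sqrt g$. If $\theta\ge\vartheta$ lies within $g$ of $\lambda_i-\lambda_j$, then $\lambda_i\ge\vartheta/2$, which holds for at most $2/\vartheta$ indices $i$. The excluded values of $\theta$ thus have measure at most $10\sqrt g/\vartheta<\vartheta$.

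Set

$$\beta=\theta^9,\qquad r=\lceil1/\beta\rceil,\qquad \nu=rk\le\theta^{-10},\qquad \rho=1-\eta\theta .$$

Then $\eta$, $\delta$ and $\lambda_{r+1}$ are all at most $\beta$.

Work in an eigenbasis of $\Sigma$, so that $\Sigma=\operatorname{diag}(\Lambda,\Lambda_\perp)$ with $\Lambda$ of size $r$. Split $U$ into its *head* $X$, the first $r$ rows, and its *tail* $Y$. The head and tail of $P(U)$ are

$$\Lambda X-XX^\top\Lambda X-XY^\top\Lambda_\perp Y,\qquad -YX^\top\Lambda X+\Lambda_\perp Y-YY^\top\Lambda_\perp Y. \tag{5}$$

The terms containing $\Lambda_\perp$ are $O(\lambda_{r+1})$-Lipschitz, and $\|I-\eta X^\top\Lambda X\|_2\le1$. Hence any two sequences in $\mathrm{St}$ satisfy

$$\|Y_{t+1}-Y'_{t+1}\|\le\|Y_t-Y'_t\|+C\eta\big(\|X_t-X'_t\|+\lambda_{r+1}m_t+\|N_t-N'_t\|\big). \tag{6}$$

This inequality holds for every choice of $r$.

Call $U$ *stuck* if $\|P(U)\|\le\theta^{10}$ and $\Delta(U)\ge\epsilon/2$. In Sections A.2–A.4 we fix a time $T\ge T_0$, put $\tau=\eta T$, and cut all members of $\mathcal F$ off at time $T$. The closure of a regular family is regular, so we may take $\mathcal F$ compact. The starting points of the members that are stuck at time $T$ then form a compact set, whose probability we bound.

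For a finite sequence of matrices or numbers, put $\|x\|_\eta=(\eta\sum_t\|x_t\|^2)^{1/2}$. Suppose $0<\eta\mu\le1$ and $\|x_t\|\le(1-\eta\mu)\|x_{t+1}\|+\eta\psi_t$ for $t<T$. Unrolling this recursion and applying the inequalities of Young and Cauchy–Schwarz gives

$$\|x\|_\eta\le\mu^{-1/2}\|x_T\|+\mu^{-1}\|\psi\|_\eta,\qquad \max_t\|x_t\|\le\|x_T\|+\mu^{-1/2}\|\psi\|_\eta. \tag{7}$$

The same bounds hold with time reversed.

### A.2 There are few tubes

**Lemma 2.** *Every member of $\mathcal F$ satisfies*

$$\Delta(U_{t+1})\le\Delta(U_t)-\eta\big(\|P(U_t)\|^2-\delta^2\big). \tag{8}$$

*Moreover, $\mathcal F$ splits into at most $e^{\theta\tau/4}$ classes, called tubes, such that any two members of a tube satisfy $\|X_t-X'_t\|_2\le8\beta$ for all $t\le T$.*

*Proof.* Write $\Theta=U_{t+1}-U_t$, $H=U_t^\top\Sigma U_t$ and $P=P(U_t)$, so that $\Sigma U_t=P+U_tH$. Orthonormality gives $U_t^\top\Theta+\Theta^\top U_t=-\Theta^\top\Theta$. Therefore

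$$\Delta(U_t)-\Delta(U_{t+1})\ge2\langle\Sigma U_t,\Theta\rangle\ge2\langle P,\Theta\rangle-\|\Theta\|^2 .$$

Now (8) follows from the identity $2\langle P,P+N_t\rangle=\|P\|^2+\|P+N_t\|^2-\|N_t\|^2$.

Summing (8) gives $\eta\sum_{t<T}\|P(U_t)\|^2\le1+\delta^2\tau$. By Cauchy–Schwarz, the path has length at most $\sqrt\tau+2\delta\tau$.

Consider the grid of times divisible by $\lfloor\beta/\eta\rfloor$. It has $n_0\le3\tau/\beta$ points, and the path moves at most $2\beta$ between neighboring ones. Mark time $0$. Then mark each grid time at which the head is farther than $\beta$, in spectral norm, from its value at the last mark. The number of marks is at most

$$j_*=1+(\sqrt\tau+2\delta\tau)/\beta .$$

Fix a $\beta$-net of the spectral unit ball of $\mathbb R^{r\times k}$, of size $\mathcal N\le(3/\beta)^\nu$. Record the marked times and the net point nearest to the head at each. This record determines every $X_t$ to within $4\beta$, and the tubes are the classes of equal records. The number of records is at most

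$$\sum_{j\le j_*}\binom{n_0}{j}\mathcal N^j\le(\mathcal N/\beta^2)^{j_*}(1+\beta^2)^{n_0}\le\exp\big(\theta^{-11}j_*+3\beta\tau\big).$$

Since $\delta\le\theta^{22}$ and $\tau\ge\theta^{-44}$, the exponent is at most $5\theta^2\tau\le\theta\tau/4$. ∎

### A.3 The linearized equation

Fix a member $(\bar U_t)$ that is stuck at time $T$, and put $\bar H_t=\bar X_t^\top\Lambda\bar X_t$. The derivative of $X\mapsto\Lambda X-XX^\top\Lambda X$ at $\bar X_t$ and its adjoint are

$$
\begin{aligned}
J_t\zeta&=\Lambda\zeta-\zeta\bar H_t-\bar X_t(\zeta^\top\Lambda\bar X_t+\bar X_t^\top\Lambda\zeta),\\
J_t^*W&=\Lambda W-W\bar H_t-\Lambda\bar X_t(W^\top\bar X_t+\bar X_t^\top W).
\end{aligned}
$$

Given $W_*\in\mathbb R^{r\times k}$, define a linear map on sequences $\zeta_0,\dots,\zeta_T\in\mathbb R^{r\times k}$ by

$$\mathcal L\zeta=\Big(\big(\eta^{-1}(\zeta_{t+1}-\zeta_t)-(J_t-\theta)\zeta_t\big)_{0\le t<T},\ \langle W_*,\zeta_T\rangle\Big).$$

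The domain carries the norm $\|\cdot\|_\eta$. A pair $(x,\alpha)$ in the target has norm $(\|x\|_\eta^2+\alpha^2)^{1/2}$.

**Lemma 3.** *There is a rank-one $W_*$ with $\|W_*\|\le1$ such that $\dim\ker\mathcal L=\nu-1$ and*

$$\operatorname{dist}(\zeta,\ker\mathcal L)\le C\theta^{-7}\|\mathcal L\zeta\|\quad\text{for all }\zeta .$$

*Proof.* For $\omega\in\mathbb R^{r\times d}$, let $\omega^+$ keep the entries $(i,j)$ with $\lambda_i-\lambda_j>\theta$, and let $\omega^-=\omega-\omega^+$.

*Step 1: the choice of $W_*$.* Let $\Pi=\bar U_T\bar U_T^\top$ and $\widetilde\Sigma=\Pi\Sigma\Pi+(I-\Pi)\Sigma(I-\Pi)$. Since $\bar U_T$ is stuck, $\|\Sigma-\widetilde\Sigma\|_2\le\theta^{10}$.

Let $h$ be the smallest eigenvalue of $\widetilde\Sigma$ on the range of $\Pi$, with unit eigenvector $u=\bar U_Tz$. Let $\lambda$ be its largest eigenvalue on the orthogonal complement, with unit eigenvector $y$. The top $k$ eigenvalues of $\widetilde\Sigma$ sum to at most $\operatorname{tr}(\Pi\Sigma)+k(\lambda-h)_+$. Weyl's inequality then gives

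$$\epsilon/2\le k\theta^{10}+k(\lambda-h)_+ ,$$

and so $\lambda-h\ge4\theta$.

Both $\|\Sigma y-\lambda y\|$ and $\|\Sigma u-hu\|$ are at most $\theta^{10}$. Hence the part of $y$ on eigenvalues below $\lambda-\theta$ has norm at most $\beta$, and so does the part of $u$ on eigenvalues above $h+\theta$. Since $\lambda-\theta>\beta$, all eigenvalues that are at least $\lambda-\theta$ belong to the head.

Put $W_*=y_{\rm head}z^\top$. From $\bar U_T^\top y=0$ we get $\bar X_T^\top y_{\rm head}=-\bar Y_T^\top y_{\rm tail}$. Also $W_*\bar U_T^\top=y_{\rm head}u^\top$. Thus

$$\|\bar X_T^\top W_*\|\le\beta,\qquad \|(W_*\bar U_T^\top)^+\|\ge1-\beta^2\ge\tfrac12. \tag{9}$$

*Step 2: the adjoint equation.* Let $Q=\mathcal L^*(W_1,\dots,W_T,\alpha)$, where $W_{t+1}$ is paired with equation $t$, and set $W_0=0$. Summation by parts gives

$$W_t=W_{t+1}+\eta(J_t^*-\theta)W_{t+1}+\eta Q_t\quad(0\le t<T),\qquad W_T=-\alpha W_*+\eta Q_T. \tag{10}$$

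Note that $\eta\|Q_T\|\le\|Q\|_\eta$. Put

$$\psi_t=\|Q_t\|+\beta\|W_{t+1}\|,\qquad M=\|Q\|_\eta+\beta(\|W\|_\eta+|\alpha|),$$

so that $\|\psi\|_\eta\le M$. We will show that $\|W\|_\eta+|\alpha|\le C\theta^{-7}M$.

Up to errors of spectral norm $O(\eta\beta)$, the reference trajectory satisfies

$$\bar U_t-\bar U_{t+1}=-\eta(\Sigma\bar U_t-\bar U_t\bar H_t),\qquad \bar X_t-\bar X_{t+1}=-\eta(\Lambda\bar X_t-\bar X_t\bar H_t). \tag{11}$$

*Step 3: the last term of $J_t^*$.* Let $K_t=\bar X_t^\top W_t$. Then

$$K_t-K_{t+1}=\bar X_t^\top(W_t-W_{t+1})+(\bar X_t-\bar X_{t+1})^\top W_{t+1}.$$

Insert (10) and (11), and use $\bar X_t^\top W_{t+1}=K_{t+1}+O(\eta\|W_{t+1}\|)$. The terms $\bar X_t^\top\Lambda W_{t+1}$ cancel, as do the terms $\bar H_tK_{t+1}$. What remains is

$$K_t=(1-\eta\theta)K_{t+1}-\eta\big(K_{t+1}\bar H_t+\bar H_tK_{t+1}^\top\big)+O(\eta\psi_t).$$

By (9) and (10), $\|K_T\|\le M$. The middle term above is symmetric, so (7) bounds the skew-symmetric part of $K$ by $\|K^{\rm skew}\|_\eta\le CM/\theta$.

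The symmetric part evolves by the map $V\mapsto(1-\eta\theta)V-\eta(V\bar H_t+\bar H_tV)$, with forcing $O(\eta\psi_t+\eta\|K_{t+1}^{\rm skew}\|)$. This map has norm at most $1-\eta\theta$, because $0\preceq\bar H_t\preceq I$. A second use of (7) gives

$$\|K\|_\eta\le C\theta^{-2}M .$$

*Step 4: constant coefficients.* Let $\omega_t=W_t\bar U_t^\top$, so that $\|\omega_t\|=\|W_t\|$. Expand $\omega_t-\omega_{t+1}$ in the same way. The two terms $W_{t+1}\bar H_t\bar U_t^\top$ cancel, and we obtain

$$\omega_t=\omega_{t+1}+\eta\big(\Lambda\omega_{t+1}-\omega_{t+1}\Sigma-\theta\omega_{t+1}\big)+O(\eta\psi'_t),\qquad \psi'_t=\psi_t+\|K_{t+1}\|.$$

Here $\|\psi'\|_\eta\le C\theta^{-2}M$. The linear part multiplies entry $(i,j)$ by $1+\eta(\lambda_i-\lambda_j-\theta)$, independently of the trajectory. By (4),

$$\|\omega^+_{t+1}\|\le(1-\eta\theta^5/2)\|\omega_t^+\|+C\eta\psi_t',\qquad \|\omega_t^-\|\le(1-\eta\theta^5)\|\omega^-_{t+1}\|+C\eta\psi'_t .$$

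Since $\omega_0=0$, the first recursion and (7) give $\|\omega^+\|_\eta\le C\theta^{-7}M$ and $\|\omega_T^+\|\le C\theta^{-9/2}M$. By (9) and (10), $|\alpha|$ and $\|\omega_T\|$ are then also at most $C\theta^{-9/2}M$. The second recursion now gives $\|\omega^-\|_\eta\le C\theta^{-7}M$.

We have shown that $\|W\|_\eta+|\alpha|\le C\theta^{-7}M$. Since $C\theta^{-7}\beta\le\frac12$, it follows that

$$\|W\|_\eta+|\alpha|\le C\theta^{-7}\|Q\|_\eta .$$

So $\mathcal L$ is onto, and its nonzero singular values are at least $\theta^7/C$. Its kernel has dimension $(T+1)\nu-(T\nu+1)=\nu-1$. ∎

### A.4 The stuck part of a tube is thin

Generate $U_0=G(G^\top G)^{-1/2}$, where $G$ has independent $N(0,1/d)$ entries, head $G_1$ and tail $G_2$. Let $\mathcal G$ be the event

$$\|G_1\|_2\le\tfrac1{20},\qquad \tfrac12I\preceq G_2^\top G_2\preceq\tfrac32I .$$

Since $r+k\le3\theta d$, it fails with probability at most $e^{-cd}$.

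Consider two matrices $G,G'$ in $\mathcal G$ with the same tail. Their Gram matrices differ by at most $\|G_1-G_1'\|/10$. The map $V\mapsto V^{-1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm on $\{V\succeq I/2\}$. It follows that $\|Y_0-Y'_0\|\le\|G_1-G_1'\|/5$ and $\|X_0-X_0'\|\ge\|G_1-G_1'\|/2$. In particular,

$$\|Y_0-Y_0'\|\le\|X_0-X_0'\|,\qquad \|G_1-G_1'\|\le2\|X_0-X_0'\|. \tag{12}$$

**Lemma 4.** *Fix $G_2$ and a tube. Consider the matrices $G_1$ for which $\mathcal G$ holds and $U_0$ starts a member of the tube that is stuck at time $T$. They are contained in a set of Gaussian measure at most $(3\theta^{-10}\sqrt d)^\nu\rho^T$.*

*Proof.* Take one such member as the reference in Lemma 3. Let $(U_t)$ and $(U'_t)$ be any two such members, and put $\xi_t=X_t-X_t'$. Both heads stay within $8\beta$ of $\bar X_t$, so (5) gives

$$\xi_{t+1}=\xi_t+\eta J_t\xi_t+O(\eta\beta m_t). \tag{13}$$

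For $s\le t$, bound $\|\xi_s\|$ by $\|\xi_t\|$ plus the increments in (13). Bound the difference of the tails by (6) and (12). Together these give

$$m_t\le2\|\xi_t\|+C\eta\sum_{s<t}(\|\xi_s\|+\beta m_s).$$

Let a hat denote multiplication by $\rho^t$. Since $\eta\sum_{j\ge0}\rho^j=1/\theta$, Young's inequality gives $\|\hat m\|_\eta\le C\theta^{-1}(\|\hat\xi\|_\eta+\beta\|\hat m\|_\eta)$. Also $m_t\ge\|\xi_0\|$ for all $t$, and $\eta\sum_{t\le T}\rho^{2t}\ge\frac14$. Hence

$$\|\xi_0\|\le2\|\hat m\|_\eta\le C\theta^{-1}\|\hat\xi\|_\eta. \tag{14}$$

Because $W_*$ has rank one, $|\langle W_*,\xi_T\rangle|\le2$. So (13) and (14) give

$$\|\mathcal L\hat\xi\|\le C\beta\|\hat m\|_\eta+2\rho^T\le C\theta^8\|\hat\xi\|_\eta+2\rho^T .$$

Let $\mathcal P$ be the orthogonal projection onto $\ker\mathcal L$. Lemma 3 yields

$$\|\hat\xi\|_\eta\le\|\mathcal P\hat\xi\|_\eta+C\theta\|\hat\xi\|_\eta+C\theta^{-7}\rho^T .$$

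Absorb the middle term, and use (12) and (14):

$$\|G_1-G_1'\|\le C\theta^{-1}\|\mathcal P\hat X-\mathcal P\hat X'\|_\eta+C\theta^{-8}\rho^T. \tag{15}$$

Every point $\mathcal P\hat X$ lies in a ball of radius $\sqrt{k/\theta}\le1/\theta$, in a space of dimension $\nu-1$. Cover this ball by at most $(3/(\theta\rho^T))^{\nu-1}$ balls of radius $\rho^T$. By (15), the matrices $G_1$ belonging to one small ball form a set of diameter at most $\theta^{-9}\rho^T$. This set lies in a $\nu$-dimensional cube of Gaussian measure at most $(\theta^{-9}\rho^T\sqrt d)^\nu$. Multiplying the two bounds proves the lemma. ∎

### A.5 Completion of the proof

By Lemmas 2 and 4, the probability that $\mathcal G$ holds and $U_0$ starts a member that is stuck at time $T$ is at most

$$e^{\theta\tau/4}\,d^{2\nu}\,e^{-\theta\tau}\le e^{-\theta\eta T/2}.$$

The sum of these bounds over $T\ge T_0$ is at most $4(\theta\eta)^{-1}e^{-\theta\eta T_0/2}\le e^{-\ell}$.

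Now suppose that no iterate from time $T_0$ on is stuck. By (8), each step with $t\ge T_0$ and $\Delta(U_t)\ge\epsilon/2$ lowers $\Delta$ by at least $\eta\theta^{20}/2$. Since $\Delta\le1$, it falls below $\epsilon/2$ at some time in $[T_0,2T_0]$. No step raises $\Delta$ by more than $\eta\delta^2$. From that time on, therefore, $\Delta\le\epsilon/2+\eta\delta^2\le\epsilon$. ∎

## B Proofs of Lemma 1 and Theorem 2

In Appendices B and C, $T$ is as in (3). Set

$$B=\eta^{-2},\qquad \chi=\eta^{12},\qquad \varrho=\eta^7 .$$

By (3), each of $k$, $\log(nd)$, $\log(1/\eta)$ and the constants $C$ is at most $\eta^{-1/50}$.

Call $U$ *flat* if $\|U\|_{\rm row}\le B$. Call it *good* if, in addition, $\|\Gamma_i(U)\|_2\le\chi$ for all $i$. Put $\Xi_{ji}=\Omega_{ji}/p-1$. We identify a batch with its empirical distribution $\pi$ on $\{1,\dots,n\}$, and write

$$F_\pi=-\sum_i\pi_i\nabla f_i,\qquad E_\pi=F_\pi-P,\qquad \Sigma_\pi=\sum_i\pi_ia_ia_i^\top .$$

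### B.1 Concentration

Let $\mathcal E$ be the event that $\|U_0\|_{\rm row}\le1/\eta$, that every column has at most $2pd$ observed entries, and that the full batch and all batches up to time $e^{1/\eta}$ satisfy the following conditions.

* **(a)** $\max_i\pi_i\le\eta^{32}p$.
* **(b)** $\|\Sigma_\pi-\Sigma\|_{\rm row}\le\chi$.
* **(c)** The $d\times n$ matrices $(\Xi_{ji}\sqrt{\pi_i})$ and $(\Xi_{ji}A_{ji}\sqrt{\pi_i})$ have spectral norm at most $\chi\sqrt d$.
* **(d)** For each row $j$, $\|\sum_i\pi_i\Xi_{ji}x_{ji}x_{ji}^\top\|_2\le\chi$, where $x_{ji}=(1,A_{ji},a_i)\in\mathbb R^{d+2}$.

We claim that $\Pr(\mathcal E)\ge1-e^{-1/\eta}$.

Conditions (a) and (b) are immediate for the full batch. In a sampled batch of size $b'\ge b$, the count of an index is binomial with mean $b'/n$. The threshold $\eta^{32}pb'$ is at least $\max(6b'/n,\eta^{-8})$, so Chernoff's bound gives (a). Row $j$ of $\sqrt d\,\Sigma_\pi$ is an average of $b'$ independent vectors of norm at most one, so Bernstein's inequality gives (b).

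Given a batch satisfying (a), apply Bernstein's inequality over the mask. For (c), take $L=\eta^{36}\sqrt d$ and $v=\eta^{32}d$. For (d), take $L=3\eta^{32}$ and $v=9\eta^{32}$. In total, each batch fails with probability at most $e^{-\eta^{-7}}$.

The column counts fail with probability at most $ne^{-pd/3}$. By the Gaussian representation of $U_0$, its row bound fails with probability at most $Cde^{-c\eta^{-2}}$. A union bound proves the claim.

We need two more facts about $\Gamma_i$. For a fixed flat $U$, the matrix $\Gamma_i(U)$ is a sum of $d$ independent centered terms, with $L=2B^2/(pd)$ and $v=4B^4/(pd)$. Hence

$$\Pr\big(\|\Gamma_i(U)\|_2>\chi/4\big)\le e^{-\eta^{-7}}. \tag{16}$$

Next, if $\|\Gamma_i(U')\|_2\le1$, then $\|D_i^{1/2}[U',a_i]\|_2\le2$. Since $\|D_i^{1/2}\|_2\le p^{-1/2}$, in this case

$$\|U-U'\|\le\eta\chi\sqrt p\quad\Longrightarrow\quad\|\Gamma_i(U)-\Gamma_i(U')\|_2\le C\eta\chi\le\chi/4. \tag{17}$$

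### B.2 The sampling error is small and Lipschitz

**Lemma 5.** *On $\mathcal E$, let $\pi$ be one of the batches above, possibly with one weight replaced by zero. Let $U,U'$ be flat, with $\|\Gamma_i(U)\|_2,\|\Gamma_i(U')\|_2\le\chi$ whenever $\pi_i>0$. Then*

$$\|E_\pi(U)\|_{\rm row}\le\varrho,\qquad \|E_\pi(U)-E_\pi(U')\|\le\varrho\|U-U'\| .$$

*Proof.* By (a), deleting one weight preserves (b)–(d) with $2\chi$ in place of $\chi$. Write $\Theta=U-U'$, $\bar w_i=U^\top a_i$ and $u_i=w_i-\bar w_i$. In this proof, $U_j$ denotes row $j$ of $U$.

In terms of the blocks of $\Gamma_i$,

$$u_i=(I+\Gamma_i^{11})^{-1}(\Gamma_i^{12}-\Gamma_i^{11}\bar w_i).$$

Thus $\|u_i\|\le C\chi$ and $\|u_i-u_i'\|\le C(\|\Gamma_i-\Gamma'_i\|+\chi\|\Theta\|)$. The two blocks of $\Gamma_i-\Gamma_i'$ are

$$\sum_j\Xi_{ji}(U_j^\top U_j-U_j'^\top U'_j)\qquad\text{and}\qquad d^{-1/2}\sum_j\Xi_{ji}A_{ji}\Theta_j^\top .$$

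Flatness gives $\|U_j^\top U_j-U_j'^\top U'_j\|\le2B\|\Theta_j\|/\sqrt d$. Applying (c) to each coordinate of these blocks, we obtain

$$\sum_i\pi_i\|u_i-u_i'\|^2\le CB^2\chi^2\|\Theta\|^2. \tag{18}$$

Put $V_i=w_iw_i^\top-\bar w_i\bar w_i^\top=u_iw_i^\top+\bar w_iu_i^\top$. Then $E_\pi(U)$ is the sum of three terms:

$$(I-UU^\top)(\Sigma_\pi-\Sigma)U+\sum_i\pi_i(D_i-I)(a_i-U\bar w_i)\bar w_i^\top+\sum_i\pi_iD_i(a_iu_i^\top-UV_i).$$

By (b), the first term has row norm $O(B\chi)$ and Lipschitz constant $O(\chi)$.

Row $j$ of the second term is

$$d^{-1/2}\Big(\sum_i\pi_i\Xi_{ji}A_{ji}a_i^\top\Big)U-U_jU^\top\Big(\sum_i\pi_i\Xi_{ji}a_ia_i^\top\Big)U .$$

By (d), both sums in parentheses have spectral norm at most $2\chi$. So this term has row norm and Lipschitz constant $O(B\chi)$.

Row $j$ of the third term is

$$\sum_i\frac{\pi_i\Omega_{ji}}p\big(d^{-1/2}A_{ji}u_i^\top-U_jV_i\big).$$

By (d), the weights $\pi_i\Omega_{ji}/p$ sum to at most $2$. Each parenthesis has norm $O(B\chi/\sqrt d)$, so the row norm is $O(B\chi)$. When $U$ is replaced by $U'$, the parenthesis changes by at most

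$$C\chi\|\Theta_j\|+CBd^{-1/2}s_i,\qquad s_i=\|u_i-u'_i\|+\chi\|\Theta\| .$$

By Cauchy–Schwarz and the bound on the column counts,

$$\sum_j\Big(\sum_i\frac{\pi_i\Omega_{ji}}ps_i\Big)^2\le2\sum_i\pi_is_i^2\sum_j\frac{\Omega_{ji}}p\le4d\sum_i\pi_is_i^2 .$$

With (18), the third term therefore changes by at most $CB^2\chi\|\Theta\|$. Finally, $CB^2\chi\le\varrho$. ∎

**Lemma 6.** *Suppose $\mathcal E$ holds, $t\le2T$, and $U_0,\dots,U_t$ are good. Then*

$$\|v_t\|\le2,\qquad \|N_t\|\le C\eta,\qquad \|U_{t+1}\|_{\rm row}\le B/2 .$$

*Suppose a second run uses the same batches and satisfies the same hypotheses. If it has the same mask, then $\|N_t-N'_t\|\le C\eta m_t$. If its mask differs in one column, then $\|N_t-N_t'\|\le C\eta m_t+\eta^{29}\sqrt p$.*

*Proof.* Put $Z_s=-v_s$ and $e_s=Z_s-P(U_s)$, and let $E_s$ be the error $E_\pi$ of batch $s$. At the start of an epoch, $e_s=E_s(U_s)$. At all other times,

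$$e_s=E_s(U_s)+R_{s-1}\big(e_{s-1}-E_s(U_{s-1})\big). \tag{19}$$

Lemma 5 gives $\|e_s\|\le2(s+1)\varrho\le C\eta^5$, so $\|Z_s\|\le2$. By (2), $N_s=e_s+\eta\Upsilon_s$ has norm $O(\eta)$.

As long as $\|e_{s-1}\|_{\rm row}\le1$, we have $\|Z_{s-1}\|_{\rm row}\le2+\|U_{s-1}\|_{\rm row}$. Then (2) and (19) give

$$\|e_s\|_{\rm row}\le\|e_{s-1}\|_{\rm row}+2\varrho+C\eta B\cdot\eta^5\le\|e_{s-1}\|_{\rm row}+C\eta^4 .$$

By induction, $\|e_s\|_{\rm row}\le1$ for all $s\le t$. Now write

$$U_{s+1}=U_s(I-\eta U_s^\top\Sigma U_s)+\eta\Sigma U_s+\eta e_s+\eta^2\Upsilon_s .$$

It follows that $\|U_{s+1}\|_{\rm row}\le(1+C\eta^2)\|U_s\|_{\rm row}+C\eta$. Since $T=O(\eta^{-2})$, we get $\|U_{t+1}\|_{\rm row}\le C/\eta\le B/2$.

We turn to the comparison of two runs. At a good point, $\|w_i\|\le2$ and

$$\|D_i(a_i-Uw_i)\|^2\le p^{-1}a_i^\top D_ia_i\le2/p .$$

So by (a), one column contributes $O(\eta^{32}\sqrt p)$ to a batch gradient. If the masks differ in column $i$, apply Lemma 5 with weight $i$ deleted and add this contribution back. In either case, corresponding values of $E_s$ in the two runs differ by at most $\varrho m_t+\iota$. Here $\iota=0$ for equal masks, and $\iota=C\eta^{32}\sqrt p$ otherwise.

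By (2) and (19),

$$\|e_s-e'_s\|\le(1+C\eta^6)\|e_{s-1}-e'_{s-1}\|+C\eta^6m_t+2\iota .$$

Hence $\|e_t-e_t'\|\le C\eta^4m_t+CT\iota$. One more use of (2) gives $\|N_t-N'_t\|\le C\eta m_t+CT\iota$. ∎

### B.3 Proof of Lemma 1

Fix a column $i$ and a time $t\le2T$. Condition on $U_0$, on the batches, and on the masks of all other columns. Let $\mathcal D$ be the finite set of masks of column $i$ for which $\mathcal E$ holds and $U_0,\dots,U_{t-1}$ are good. Each element of $\mathcal D$ defines a run up to time $t$, and its last iterate is flat by Lemma 6.

Use heads and tails with $r=\lceil1/\eta\rceil$, so that $\lambda_{r+1}\le\eta$. Put $\sigma=\eta^{15}\sqrt p$. Using nets, split $\mathcal D$ into classes within which the heads agree to within $\sigma$ at every time up to $t$. Since $p\ge1/d$, the number of classes is at most

$$(6\sqrt k/\sigma)^{rk(t+1)}\le e^{\eta^{-4}} .$$

Two runs in one class start at the same point. By (6) and Lemma 6, for $s<t$,

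$$\|Y_{s+1}-Y'_{s+1}\|\le\|Y_s-Y_s'\|+C\eta(\sigma+\eta m_s).$$

Also $m_s\le\sigma+\max_{s'\le s}\|Y_{s'}-Y'_{s'}\|$. Since $\eta^2T=O(1)$, Gronwall's inequality gives $m_t\le C\sigma/\eta\le\eta\chi\sqrt p$.

Choose one last iterate from each class. These representatives are flat, and they do not depend on the mask actually drawn for column $i$. By (16), they all satisfy $\|\Gamma_i\|_2\le\chi/4$ for that mask, except with probability $e^{\eta^{-4}-\eta^{-7}}$. If the drawn mask lies in $\mathcal D$, then (17) gives $\|\Gamma_i(U_t)\|_2\le\chi/2$.

Take a union bound over $i$ and $t$, and argue by induction on $t$. With probability at least $1-2e^{-1/\eta}$, both $\mathcal E$ and the conclusions of the lemma hold. ∎

### B.4 Proof of Theorem 2

Condition on the mask and the batches. Let $\mathcal F$ consist of the runs $(U_0,\dots,U_{2T})$, over all starting points, for which $\mathcal E$ holds and every iterate is good. By Lemma 6, $\mathcal F$ is $C\eta$-regular. The actual starting point is still uniform.

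Apply Theorem 1 with accuracy $\epsilon/2$ and $\ell=11\log(nd/\eta)$. By (3), its hypotheses hold and $2T_0\le T$. By Section B.3, the actual run belongs to $\mathcal F$ except with probability $2e^{-1/\eta}$. So with probability at least $1-\frac12(nd)^{-10}$, the event $\mathcal E$ and the conclusions of Lemma 1 hold, and

$$\Delta(U_t)\le\epsilon/2\qquad(T\le t\le2T). \tag{20}$$

At $U=U_T$ we have $\|a_i-Uw_i\|^2=\|a_i-UU^\top a_i\|^2+\|u_i\|^2$, with $\|u_i\|\le C\chi$. Averaging over $i$ gives

$$\frac1{nd}\|A-\widehat A\|^2\le\sum_{j>k}\lambda_j+\Delta(U_T)+C\chi^2\le\sum_{j>k}\lambda_j+\epsilon .$$

By the Eckart–Young theorem, $\sum_{j>k}\lambda_j$ is the minimum in the statement. ∎

## C Proof of Theorem 3

Work on the event of Section B.4. Replace all batches after time $e^{1/\eta}$ by the full batch. This changes no iterate covered by the theorem, and Lemma 5 now applies at all times. Write $F=-\nabla f$ and $Z_t=-v_t$.

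**One step.** On tangent vectors at $U$, define

$$\mathcal H_UZ=(I-UU^\top)\Sigma Z-ZU^\top\Sigma U .$$

This operator is self-adjoint and has norm at most one. Let $R=R(U,\eta Z)$ with $\|Z\|\le2$. Expanding $R^\top P(RU)=(I-UU^\top)R^\top\Sigma RU$ gives

$$P(RU)-RP(U)=\eta R\,\mathcal H_UZ+O(\eta^2\|Z\|^2). \tag{21}$$

If $U$ and $RU$ are good, then Lemma 5 and (2) give

$$E_\pi(RU)-RE_\pi(U)=O(\eta\varrho\|Z\|). \tag{22}$$

Let $\Pi_*$ project onto the top $k$ eigenvectors of $\Sigma$. Then $\Delta(U)\ge\gamma\|(I-\Pi_*)U\|^2$. So if $\Delta(U)\le\epsilon\le\gamma^2/4$, every principal angle between the two subspaces has squared sine at most $\gamma/4$. This gives $U^\top\Sigma U\succeq(\lambda_k-\gamma/4)I$, and $y^\top\Sigma y\le\lambda_{k+1}+\gamma/4$ for unit vectors $y\perp U$. Hence

$$\Delta(U)\le\epsilon\quad\Longrightarrow\quad\mathcal H_U\preceq-\gamma/2. \tag{23}$$

**Contraction.** Suppose $U_0,\dots,U_{t+1}$ are good. By (19) and $q\le1/\eta$, we have $\|Z_s\|\le2$ for $s\le t$. With $\pi$ the batch at time $t+1$, put

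$$\widetilde Z_{t+1}=R_tZ_t+F_\pi(U_{t+1})-R_tF_\pi(U_t).$$

This equals $Z_{t+1}$ unless a new epoch starts, in which case $Z_{t+1}=F(U_{t+1})$. By (21) and (22),

$$
\begin{aligned}
\widetilde Z_{t+1}&=R_t(Z_t+\eta\mathcal H_{U_t}Z_t)+O(\eta^2\|Z_t\|),\\
\|\widetilde Z_{t+1}-F(U_{t+1})\|&\le\|Z_t-F(U_t)\|+C\eta\varrho\|Z_t\| .
\end{aligned}\tag{24}
$$

Within an epoch, the first line gives $\|Z_{s+1}\|\ge(1-2\eta)\|Z_s\|$. An epoch has at most $1/\eta$ steps and starts with zero error. The second line therefore gives $\|Z_t-F(U_t)\|\le C\varrho\|Z_t\|$. So the potential

$$\Psi_t=\|Z_t\|+\|Z_t-F(U_t)\|$$

satisfies $\|\nabla f(U_t)\|\le\Psi_t\le2\|Z_t\|$.

By the triangle inequality, starting a new epoch cannot increase the potential. If $\Delta(U_t)\le\epsilon$, then (23) and (24) give

$$\Psi_{t+1}\le\Psi_t-\frac{\eta\gamma}8\|Z_t\|\le\Big(1-\frac{\eta\gamma}{16}\Big)\Psi_t. \tag{25}$$

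**All later times.** By Lemma 1 and (20), inequality (25) holds for $T\le t<2T$, and $\Psi_T\le4$. Each step has length at most $\eta\Psi_t$. As long as (25) continues to hold, the total distance traveled after time $2T$, including the next step, is at most

$$64\gamma^{-1}e^{-\gamma/(16\eta)}\le\eta\chi/\sqrt d\le\eta\chi\sqrt p .$$

By Lemma 1, (17) and (20), every point this close to $U_{2T}$ has $\Delta\le\epsilon$ and lies in the interior of the good set. By induction, (25) holds for all $t\ge T$.

The iterates therefore converge to a stationary point $\widehat U$ with $\Delta(\widehat U)\le\epsilon$, and both stated bounds follow. Letting $Z\to0$ in (21) and (22) shows that the Riemannian Hessian of $f$ at $\widehat U$ is within $C\varrho$ of $-\mathcal H_{\widehat U}$ in operator norm. By (23) it is at least $\gamma/4$, so $\widehat U$ is a strict local minimizer.

**Rank $k$.** Let $U_*$ be the orthonormal basis of the column space of $A$ that is closest to $\widehat U$. Since $U_*=\Sigma U_*(U_*^\top\Sigma U_*)^{-1}$, we have $\|U_*\|_{\rm row}\le1/\gamma\le B$. Goodness depends only on the subspace, so by (16), $U_*$ is good except with probability $ne^{-\eta^{-7}}$.

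We have $F(\widehat U)=F(U_*)=P(U_*)=0$. Lemma 5 then gives

$$\|P(\widehat U)\|\le\varrho\|\widehat U-U_*\|\le\sqrt2\,\varrho\,\|(I-\Pi_*)\widehat U\| .$$

On the other hand, $(I-\Pi_*)P(\widehat U)=-(I-\Pi_*)\widehat U\,\widehat U^\top\Sigma\widehat U$ has norm at least $\frac\gamma2\|(I-\Pi_*)\widehat U\|$. Since $\sqrt2\varrho<\gamma/2$, we conclude that $(I-\Pi_*)\widehat U=0$. ∎
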